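# Fair Water Trading and Factorial Ratios: A SETH-Tight Bound in the Number of Water Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiga et al. (AAMAS 2024) maximize the welfare of a water market with monotone values and a minimum allocation for each buyer. Their running time is polynomial in the number $U$ of water units, which can be exponential in the length $|I|$ of a compact description of the market. We determine how far the dependence on $U$ can be reduced. Even for linear value functions on a single stream, deciding whether the minimum allocations can be met is coNP-complete. Under the Strong Exponential Time Hypothesis (SETH), it cannot be done in time $U^{1-\varepsilon}\mathrm{poly}(|I|)$. On a river with one fork, the same time bound is excluded for approximating the optimal welfare of feasible instances.

The proof identifies a class of feasible markets with the integral factorial ratios of Chebyshev and Landau. It therefore also shows that recognizing these ratios, with parameters in binary, is coNP-complete. We give a matching algorithm for all monotone markets with individual minimums. It attains at least the optimal welfare and a $1-\delta$ fraction of every minimum in time $\min(U,1/\delta)^{1+o(1)}\mathrm{poly}(|I|)$. Under SETH, the exponents of both $U$ and $1/\delta$ are optimal.

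## 1 Introduction

### 1.1 Background

During a drought, farmers with senior water rights can sell water to farmers whose rights have been curtailed. Adiga et al. [1] model this as a matching of indivisible water units. A unit may change hands only if the two farmers are geographically compatible and the buyer values that unit at least as much as the seller does. For monotone value functions, they maximize welfare in time $O(U^3)$, where $U$ is the total number of units [1, Theorem 4.1]. The time remains polynomial in $U$ when fairness imposes a lower bound on each buyer's allocation [1, Corollary 5.2].

A market can be much shorter to describe than to list. In the synthetic experiments of [1], an agent is specified by a slope and a number of units. Adiga et al. remark that dependence on $U$ cannot be avoided, because different units have different values, and they suggest larger units as a remedy. They do not prove a lower bound.

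Without fairness constraints, the dependence can in fact be avoided, since the problem is then a convex-cost flow. We show that fairness constraints make it necessary under SETH, even for linear values, and we find the optimal exponent.

### 1.2 Contributions

Throughout, quantities are written in binary and $|I|$ denotes the input length.

**Feasibility with linear values.** Consider a single stream with equal total supply and demand, where an agent with $\gamma$ units values them at $1/\gamma,2/\gamma,\dots,1$. We show that deciding whether all buyers can be fully served is coNP-complete. Under SETH, it admits no $U^{1-\varepsilon}\mathrm{poly}(|I|)$-time algorithm (Theorem 4.2).

**Integral factorial ratios.** In such a market, sellers with 30 and 1 units can serve buyers with 15, 10 and 6 units. This is equivalent to Chebyshev's observation that
$$\frac{(30\ell)!\,\ell!}{(15\ell)!\,(10\ell)!\,(6\ell)!}$$
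is always an integer. The equivalence holds in general, so our lower bounds apply to recognizing integral factorial ratios. We also deduce that deciding whether one product of factorials divides another is coNP-complete (Corollary 4.5).

**Welfare under fairness constraints.** The fairness results of [1] assume a feasible instance. This assumption does not remove the difficulty. For linear values on a river with one fork, both lower bounds hold for approximating the optimal welfare, even within a factor exponential in the number of agents (Theorem 4.6).

**A matching algorithm.** For monotone values, individual lower bounds and any compatibility graph, we solve the problem exactly in time $U^{1+o(1)}\mathrm{poly}(|I|)$. If buyers may fall short of their lower bounds by a fraction $\delta$, then $U$ can be replaced by $1/\delta$ with no loss of welfare (Theorem 5.1). This too is optimal under SETH (Corollary 5.3).

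## 2 Related work

The hardness results of Adiga et al. [1] use either buyers with increasing values or overlapping groups of buyers. Ours concern the case that they solve in time polynomial in $U$. Liu et al. [13] measure complexity by the number of agents, in a different model with minimum transaction sizes. For a double auction with $n$ explicitly listed orders, Garg and Sarswat [9] prove a tight $\Omega(n\log n)$ comparison bound for maximizing the traded volume.

Landau [12] characterized integral factorial ratios by the nonnegativity of a signed sum of floor functions. Bober [4] classified those with one more factorial in the denominator than in the numerator, and Soundararajan [17] studied larger differences. To our knowledge, the complexity of Landau's criterion had not been determined. Plaisted [16] proved hardness results for divisibility of products of sparse polynomials. For products of polynomials $X^\gamma-1$, divisibility is a condition on the jumps of Landau's function, whereas integrality is a condition on its values.

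The closest hardness results come from real-time scheduling. Eisenbrand and Rothvoß [6] and Ekberg and Yi [7] prove coNP-hardness of an inequality involving terms $\lfloor(t-d)/p\rfloor$, where the offsets $d$ are part of the input. Landau's criterion has no offsets, so all terms are in phase at $t=0$. Our main construction tests arbitrary residue classes despite this restriction, and it increases the numerical size by only a polynomial factor.

We start from the Chinese remainder encoding of Stockmeyer and Meyer [18], which Best et al. [3] recently applied to ring Petri nets. Our algorithm combines polymatroid optimization [10, 14, 15], almost-linear-time flows [5], and a version of linear grouping from bin packing [8].

## 3 Preliminaries

We write $\{x\}=x-\lfloor x\rfloor$. The bracket $[\![\,\cdot\,]\!]$ is 1 if the enclosed statement holds and 0 otherwise.

**Agents and value functions.** We use the model of [1]. There are $N$ agents, divided into sellers $S$ and buyers $B$, and a bipartite compatibility graph $G$. Agent $a$ has $\gamma_a\ge1$ ordered units, the $i$th of which has value $f_a(i)\ge 0$. Let $U=\sum_a\gamma_a$.

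All markets in this paper are *monotone*: $f_s$ is non-decreasing for each seller $s$, and $f_b$ is non-increasing for each buyer $b$. As in [1, Section 6.1], values are *linear* if, for positive rational slopes,
$$f_s(i)=\beta_s\,i,\qquad f_b(i)=\beta_b\,(\gamma_b-i+1).$$

**Compatibility.** On a *single stream*, $G$ is complete bipartite. On a *river with one fork*, two branches join a main stem. A seller and a buyer are then compatible unless they lie on different branches.

**Trading and welfare.** A *trading assignment* is a matching between units of compatible sellers and buyers. Its *welfare* is the sum, over matched pairs, of the buyer's value minus the seller's value. It is *valid* if

- (i) in each pair, the buyer's value is at least the seller's value, and
- (ii) the matched units of each agent form an initial segment.

To *compress* an assignment, replace each agent's matched units, in order, by its first units. This establishes (ii). By monotonicity, it preserves (i) and does not decrease welfare.

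**Problem 1 (MaxWelfareFair with individual lower bounds).** Given a market and integers $0\le r_b\le\gamma_b$, call a valid assignment *fair* if each buyer $b$ receives at least $r_b$ units. Find a fair assignment of maximum welfare.

An instance is *feasible* if it has a fair assignment. Its optimal welfare is then denoted by $\mathrm{OPT}$.

**Encoding.** In our lower bounds, linear functions are given by their slopes. Our algorithm accepts any monotone integer-valued functions given by Boolean circuits. After clearing denominators, this includes tables and linear functions. The algorithm outputs a list of *runs*. A run matches an interval of one seller's units, in order, with an interval of one buyer's units.

**Remark 3.1.** SETH [11] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$. Algorithms are deterministic unless stated otherwise. Unlike the synthetic experiments of [1], our hard instances use many different slopes and agent sizes.

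## 4 Lower bounds for linear value functions

### 4.1 Problem Definition

A list of positive integers $(\gamma_a)_{a\in S\cup B}$ is *balanced* if $\sum_s\gamma_s=\sum_b\gamma_b$. Its *uniform market* has a single stream, linear values with $\beta_a=1/\gamma_a$, and lower bounds $r_b=\gamma_b$.

**Problem 2 (UniformFeas).** Given a balanced list, decide whether its uniform market is feasible.

With the same list we associate
$$u_\ell=\frac{\prod_{s}(\gamma_s\ell)!}{\prod_{b}(\gamma_b\ell)!},\qquad 
\Delta(x)=\sum_{s}\lfloor\gamma_sx\rfloor-\sum_{b}\lfloor\gamma_bx\rfloor .$$
The function $\Delta$ has period 1, and $\Delta(0)=0$. Landau's theorem states that $u_\ell$ is an integer for all $\ell\ge1$ if and only if $\Delta\ge0$ on $[0,1]$ (see [12] and [4, Theorem 3.1]).

**Lemma 4.1.** *In a uniform market, the largest assignment satisfying (i) has $U/2+\min\Delta$ pairs. If $\min\Delta<0$, the minimum is attained at the value of some buyer unit. In particular, the market is feasible if and only if $u_\ell$ is an integer for all $\ell\ge1$.*

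*Proof.* Join a buyer unit to every seller unit whose value is no larger. The *deficiency* of a set of buyer units is its size minus its number of neighbors. By Hall's theorem, a maximum matching has size $U/2$ minus the largest deficiency.

For $x\in[0,1]$, agent $a$ has exactly $\lfloor\gamma_ax\rfloor$ units of value at most $x$. Hence a nonempty set of buyer units with largest value $x$ has deficiency at most $-\Delta(x)$. Conversely, for any $x\in[0,1]$, the set of all buyer units of value at most $x$ has deficiency at least $-\Delta(x)$. This proves the first two statements.

A perfect matching satisfies (ii) automatically, so the last statement follows from Landau's theorem. ∎

### 4.2 Feasibility on a Single Stream

**Theorem 4.2.** *UniformFeas is coNP-complete. Under SETH, it cannot be solved in time $U^{1-\varepsilon}\mathrm{poly}(|I|)$ for any $\varepsilon>0$. The same statements hold for deciding whether $u_\ell$ is an integer for all $\ell\ge1$.*

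The reduction passes through systems of residue classes $\rho_i \bmod q_i$, for $1\le i\le h$, where $0\le\rho_i<q_i$. Let $Q=\max_i q_i$ and $P=\mathrm{lcm}(q_1,\dots,q_h)$. A system is *covering* if every integer lies in one of its classes.

The first step is the encoding of [18], with variables grouped into blocks to keep $P$ small. Its proof is in Section A of the supplement.

**Lemma 4.3.** *Fix $k$. From a $k$-CNF formula on $n$ variables, one can construct in polynomial time a system with $h,Q\le n^{O(k)}$ and $P\le2^{n+o(n)}$ that is covering if and only if the formula is unsatisfiable.*

The second step is our main construction.

**Lemma 4.4.** *From a system of $h\ge 1$ residue classes, one can construct in time $\mathrm{poly}(h,Q)$ a balanced list with $N=O(hQ)$ and $U=O(hQP)$ such that*
$$\min\Delta=\begin{cases}0&\text{if the system is covering,}\\-1&\text{otherwise.}\end{cases}$$

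*Proof.* Let $K=4Q$. Write a real number as $t=j+\theta$, with $j=\lfloor t\rfloor$. Say that $t$ is *in the window* if
$$\frac1{K+1}\le\theta<\frac1K .$$
We build a signed sum of terms $\lfloor\omega t\rfloor$ that is nonnegative outside the window. In the window, it will be one less than the number of classes containing $j$.

**Testing one class.** Fix a class $\rho\bmod q$. Put $\lambda=K+1+1/q$, and put $m_\sigma=\lfloor\sigma K/q\rfloor$ for $0\le\sigma\le q$. Then $0=m_0<m_1<\dots<m_q=K$. Define
$$C_{\rho,q}(t)=\lfloor m_\rho t\rfloor+\lfloor(\lambda-m_\rho)t\rfloor-\lfloor m_{\rho+1}t\rfloor-\lfloor(\lambda-m_{\rho+1})t\rfloor .$$

**Claim 1.**

- (a) $C_{\rho,q}(t)\ge-1$ for all $t$.
- (b) $C_{\rho,q}(t)\ge0$ if $\theta<1/K$.
- (c) $C_{\rho,q}(t)=[\![\,j\equiv\rho \pmod q\,]\!]$ in the window.

*Proof of Claim 1.* All real $y,z$ satisfy
$$\lfloor z\rfloor+\lfloor y-z\rfloor=\lfloor y\rfloor-[\![\{y\}<\{z\}]\!].$$
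Applying this twice with $y=\lambda t$ gives
$$C_{\rho,q}(t)=[\![\{\lambda t\}<\{m_{\rho+1}t\}]\!]-[\![\{\lambda t\}<\{m_\rho t\}]\!],$$
which proves (a). If $\theta<1/K$, then $\{m_\sigma t\}=m_\sigma\theta$ for every $\sigma$. Therefore
$$C_{\rho,q}(t)=[\![\,m_\rho\theta\le\{\lambda t\}<m_{\rho+1}\theta\,]\!],\tag{1}$$
which proves (b).

For (c), let $t$ be in the window, and let $\sigma\in\{0,\dots,q-1\}$ be the residue of $j$ modulo $q$. Modulo 1, we have $\lambda t\equiv\sigma/q+\eta$, where
$$\eta=\big((K+1)\theta-1\big)+\theta/q\in[0,2/K).$$
Since $1/q\ge4/K$, it follows that
$$\frac\sigma q\le\{\lambda t\}<\frac\sigma q+\frac2K\le\frac{\sigma+1}q-\frac2K .$$
On the other hand, $m_\sigma\theta\le\sigma/q$, and
$$m_{\sigma+1}\theta\ge\frac{(\sigma+1)K/q-1}{K+1}\ge\frac{\sigma+1}q-\frac2{K+1}.$$
Thus $\{\lambda t\}\in[m_\sigma\theta,m_{\sigma+1}\theta)$. These intervals are disjoint for different $\sigma$, so (1) gives (c). □

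**Selecting the window.** Define
$$W(t)=(h+2)\big(\lfloor Kt\rfloor-K\lfloor t\rfloor\big)-\big(\lfloor(K+1)t\rfloor-(K+1)\lfloor t\rfloor\big).$$
Equivalently, $W(t)=(h+2)\lfloor K\theta\rfloor-\lfloor(K+1)\theta\rfloor$. Let
$$\Phi(t)=W(t)+\sum_{i=1}^hC_{\rho_i,q_i}(t).$$
There are three cases.

1. If $\theta<1/(K+1)$, then $W(t)=0$. Claim 1(b) gives $\Phi(t)\ge0$.
2. In the window, $W(t)=-1$. By Claim 1(c), $\Phi(t)$ is one less than the number of classes containing $j$.
3. If $\theta\ge1/K$, put $v=\lfloor K\theta\rfloor\ge1$. Then $\lfloor(K+1)\theta\rfloor\le v+1$, so $W(t)\ge(h+1)v-1\ge h$. Claim 1(a) gives $\Phi(t)\ge0$.

Also $\Phi(0)=0$. Hence $\min\Phi$ is $0$ for a covering system and $-1$ otherwise.

**Constructing the agents.** Expand $\Phi$ into terms $\pm\lfloor\omega t\rfloor$, repeating terms according to their coefficients and omitting those with $\omega=0$. For each positive term, create a seller with $\omega P$ units. For each negative term, create a buyer with $\omega P$ units. Every $\omega P$ is a positive integer, and $\Delta(x)=\Phi(Px)$.

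The signed sum of the numbers $\omega$ is zero in $W$ and in each $C_{\rho,q}$, so the list is balanced. There are at most $(h+2)(K+1)+(K+2)+4h=O(hQ)$ terms. The sum of $\omega$ over the positive terms is at most
$$(h+2)K+(K+1)+h(K+2)=O(hQ),$$
so $U=O(hQP)$. Since $P\le Q^h$, the construction takes time $\mathrm{poly}(h,Q)$. ∎

*Proof of Theorem 4.2.* By Lemma 4.1, the two decision problems coincide. A fraction $i/\gamma_b$ at which $\Delta$ is negative certifies a negative answer, so both lie in coNP.

Lemmas 4.3 and 4.4 turn a $k$-CNF formula, in polynomial time, into a uniform market that is feasible exactly when the formula is unsatisfiable. Taking $k=3$ proves coNP-hardness.

For each fixed $k$, this market has $|I|=n^{O(k)}$ and $U\le2^{n+o(n)}$. An algorithm with running time $U^{1-\varepsilon}\mathrm{poly}(|I|)$, where $0<\varepsilon<1$, would therefore solve $k$-SAT in time $O(2^{(1-\varepsilon/2)n})$ for every $k$. This contradicts SETH. ∎

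**Corollary 4.5.** *Given two lists of positive integers in binary, it is coNP-complete to decide whether the product of the factorials of the first list divides that of the second.*

**Proof idea.** For large $U$, the ratio $u_\ell$ is always an integer if and only if it is an integer at $\ell=U^5$. The full proof is in Section B of the supplement.

### 4.3 Welfare on a River with One Fork

**Theorem 4.6.** *Fix an integer $c\ge1$, and let $\alpha=2^{N^c}$. Consider feasible instances of Problem 1 with linear values on a river with one fork. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a number in $[\mathrm{OPT}/\alpha,\ \alpha\,\mathrm{OPT}]$. Under SETH, no algorithm does so in time $U^{1-\varepsilon}\mathrm{poly}(|I|)$ for any $\varepsilon>0$.*

*Proof.* Take the uniform market constructed from a formula above, and let $U_0$ be its number of units. Extend it as follows, with $N$ counting the agents of the extended market.

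1. Place all its agents on the first branch, keeping their lower bounds.
2. Place a seller $s^*$ on the main stem, with one unit of value $1/U_0$.
3. Place a buyer $b^*$ on the second branch, with one unit of value $H=\alpha^2U_0+2$ and with $r_{b^*}=0$.

All values are linear, $U=U_0+2$, and the input length remains polynomial. The unit of $s^*$ can be matched with any buyer unit. The only seller compatible with $b^*$ is $s^*$.

Suppose $\min\Delta=0$. A perfect assignment on the first branch, together with the trade between $s^*$ and $b^*$, is fair. Hence $\mathrm{OPT}\ge H-1>\alpha^2U_0$.

Suppose $\min\Delta=-1$. By Lemma 4.1, the sellers on the first branch can serve all but one of its buyer units. Serving that unit from $s^*$ and compressing gives a fair assignment, so the instance is again feasible. The same lemma shows that every fair assignment must use $s^*$ on the first branch. Thus $b^*$ receives nothing. Every other trade has welfare at most 1, so $\mathrm{OPT}\le U_0$.

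An approximation exceeds $\alpha U_0$ in the first case and is at most $\alpha U_0$ in the second. It therefore decides satisfiability, and both conclusions follow as in Theorem 4.2. ∎

**Remark 4.7.** Theorem 5.1 of [1] meets group lower bounds in expectation, with expected welfare at least $\mathrm{OPT}$. This guarantee cannot be obtained in randomized time $\mathrm{poly}(|I|)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with only one group.

To see this, replace the lower bounds above by the requirement that the buyers on the first branch jointly receive all their units. If this holds in expectation, it holds with probability 1. Hence $b^*$ is never served when $\min\Delta=-1$. When $\min\Delta=0$, it is served with probability at least $(H-1-U_0)/H\ge1/2$.

## 5 A matching algorithm for monotone value functions

**Theorem 5.1.** *Suppose we are given a monotone instance of Problem 1, with any compatibility graph, and a rational $\delta\in[0,1]$ as part of the input. Let $M=\min(U,1/\delta)$, with $M=U$ if $\delta=0$. In time $M^{1+o(1)}\mathrm{poly}(|I|)$, one can either correctly report infeasibility or find a valid assignment such that*

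1. *each buyer $b$ receives at least $(1-\delta)r_b$ units, and*
2. *its welfare is at least that of every fair assignment.*

Taking $\delta=0$ solves Problem 1 exactly. Taking $\delta=1$ and all $r_b=0$ maximizes welfare without fairness constraints in time $\mathrm{poly}(|I|)$. We begin with two definitions.

**Blocks and caps.** Let $d_b=\lfloor\delta r_b\rfloor+1$. Divide the first $r_b$ units of buyer $b$ into consecutive blocks of size $d_b$, the last possibly shorter. Any remaining units form one more block. Each buyer has at most $M+2$ blocks.

The *cap* $c_b(j)$ is the value of the first unit in the block containing $j$. Caps are non-increasing in $j$, and $c_b(j)\ge f_b(j)$. Moreover,
$$c_b(j+d_b-1)\le f_b(j)\quad\text{whenever } j+d_b-1\le r_b.\tag{2}$$
A trading assignment is *relaxed* if every seller unit matched to unit $j$ of a buyer $b$ has value at most $c_b(j)$. Every valid assignment is relaxed. Compression preserves this property.

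**Dropping units.** Suppose that, in a relaxed assignment, buyer $b$ holds seller units in positions $1,\dots,y$. Let $x_1\ge\dots\ge x_y$ be their seller values, sorted. For $0\le e\le y$, the operation $\mathrm{Drop}(b,e)$ has three steps.

1. Return the $e$ costliest units to their sellers.
2. Move the surviving units in positions at most $e$ to the vacated positions above $e$. There are equally many of each.
3. Decrease all positions by $e$.

A unit moved in Step 2 costs no more than the unit it replaces. So, for each $j\le y-e$, the unit that ends in position $j$ has seller value at most
$$\min\big(c_b(j+e),\,x_{e+1}\big).\tag{3}$$
In particular, the assignment stays relaxed. Its welfare changes by
$$\sum_{i=1}^e\big(x_i-f_b(y-i+1)\big).\tag{4}$$
The difference $x_i-f_b(y-i+1)$ is non-increasing in $i$. Let $e_b$ be the number of indices $i\le y$ for which it is positive.

**Algorithm 1.**

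1. Find a compressed assignment of maximum welfare among the relaxed assignments that meet all lower bounds. If there is none, report infeasibility.
2. For each buyer $b$, apply $\mathrm{Drop}(b,\min(e_b,d_b-1))$.
3. Compress the result and output it.

**Lemma 5.2.** *Algorithm 1 can be implemented in time $M^{1+o(1)}\mathrm{poly}(|I|)$.*

The proof is in Section C of the supplement.

*Proof of Theorem 5.1.* Every fair assignment is a candidate in Step 1. Thus a report of infeasibility is correct, and otherwise Step 1 attains at least the welfare of every fair assignment. By (4), Step 2 does not decrease welfare, and neither does Step 3. Each buyer loses at most $d_b-1\le\delta r_b$ units. It remains to verify (i) after Step 2.

Fix a buyer $b$ that holds $y$ units after Step 1, and put $e=\min(e_b,d_b-1)$.

Suppose $e=e_b$. Then either no units remain, or $x_{e+1}\le f_b(y-e)\le f_b(j)$ for all $j\le y-e$. So (3) gives (i).

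Otherwise, $e=d_b-1$ and $e_b\ge1$. In this case $y=r_b$. Indeed, if $y>r_b$, then $\mathrm{Drop}(b,1)$ would keep all lower bounds and strictly improve the solution of Step 1. Now (2) and (3) give (i). ∎

**Corollary 5.3.** *Under SETH, the guarantee of Theorem 5.1 cannot be achieved in time $U^{1-\varepsilon}\mathrm{poly}(|I|)$ or $(1/\delta)^{1-\varepsilon}\mathrm{poly}(|I|)$ for any $\varepsilon>0$, even for uniform markets.*

*Proof.* Take $\delta=1/(2U)$. Then $\delta r_b<1$, so any assignment returned is fair. The algorithm therefore decides UniformFeas, and Theorem 4.2 applies. ∎

## 6 Future Work

Under SETH, the optimal exponent of the number of water units is one for monotone markets with individual lower bounds. We have not optimized the dependence on the number of agents. Our reduction also leaves open the case of linear values in which all agents have the same number of units and all buyers have the same lower bound.

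# Technical Supplement

## A Proof of Lemma 4.3

We may assume that $n$ is large, that there is at least one clause, and that the clauses are distinct, nonempty and not tautologies.

Let $w=\lceil2\log_2n\rceil$. Divide the variables into $g=\lceil n/w\rceil$ blocks of size at most $w$. Choose distinct primes $p_1,\dots,p_g$ between $2^w$ and $2^{w+1}$. They exist by the prime number theorem and can be found by trial division.

An integer $j$ encodes a truth assignment: the variables in block $i$ are the lowest binary digits of $j\bmod p_i$. By the Chinese remainder theorem, every assignment is encoded by some integer.

For each clause, let $q$ be the product of the primes of the blocks that it meets. Then $q\le2^{(w+1)k}=n^{O(k)}$, and the truth of the clause depends only on $j\bmod q$. Include every class modulo $q$ on which the clause is false.

This gives $n^{O(k)}$ classes. An integer is uncovered exactly when it encodes a satisfying assignment. Finally,
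$$\log_2P\le(w+1)g\le n+n/w+w+1=n+o(n).\qquad∎$$

## B Proof of Corollary 4.5

By Legendre's formula, the exponent of a prime $p$ in $m!$ is $\sum_{i\ge1}\lfloor m/p^i\rfloor$. A prime with a larger exponent in the first product is therefore an efficiently checkable certificate of non-divisibility. So the problem lies in coNP.

For hardness, take a balanced list. We may assume that $U$ exceeds any fixed constant, since smaller instances can be solved directly. Put $\ell=U^5$, and ask whether $\prod_b(\gamma_b\ell)!$ divides $\prod_s(\gamma_s\ell)!$. If $\Delta\ge0$, it does, by Landau's theorem.

Suppose $\Delta$ takes a negative value. It is a right-continuous step function of period 1, and its jumps occur at fractions with denominators at most $U$. Distinct such fractions differ by at least $U^{-2}$. Hence $\Delta<0$ on an interval $[x,x+U^{-2})$ with $1\le x<2$. The interval
$$\Big(\frac{\ell}{x+U^{-2}},\ \frac\ell x\Big]$$
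has length at least $U^3/6$, which exceeds $\ell^{0.525}$ for large $U$.

Baker, Harman and Pintz [2] proved that $[y-y^{0.525},y]$ contains a prime for all sufficiently large $y$. So our interval contains a prime $p$, and $\Delta(\ell/p)<0$.

Since $p>\ell/3$, we have $\ell/p^i<9/\ell<1/U$ for $i\ge2$, and thus $\Delta(\ell/p^i)=0$. The exponent of $p$ in $u_\ell$ is therefore $\sum_{i\ge1}\Delta(\ell/p^i)<0$, and divisibility fails. The corollary now follows from Theorem 4.2. ∎

## C Proof of Lemma 5.2

We use three known results.

- **(F1)** Consider a network with integer capacities, one source and several terminals. The vectors of terminal inflows of integer flows are the integer points of an integral polymatroid. Its bases correspond to flows of maximum total value [14].
- **(F2)** A separable concave function can be maximized over the integer bases of an integral polymatroid, with $N$ elements and rank at most $U$, using $\mathrm{poly}(N,\log U)$ membership tests, evaluations of increments and other operations. This is the algorithm of [10] as corrected in [15], with maximum feasible increments found by binary search.
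- **(F3)** An integer maximum flow in a network with $m$ arcs and integer capacities at most $U$ can be computed deterministically in time $m^{1+o(1)}\mathrm{poly}(\log U)$ [5].

**The network for Step 1.** Let $\tau_1<\dots<\tau_R$ be the distinct caps, and put $\tau_0=-\infty$ and $\tau_{R+1}=\infty$. Create a source, a terminal for every agent, a node for every block, and nodes $(s,i)$ for $s\in S$ and $1\le i\le R+1$. Add the following arcs.

1. An arc from the source to $(s,i)$. Its capacity is the number of units of $s$ with value in $(\tau_{i-1},\tau_i]$, found by binary search.
2. Arcs of capacity $U$ from $(s,i)$ to $(s,i+1)$ for $i\le R$, and from $(s,R+1)$ to the terminal of $s$.
3. Arcs of capacity $U$ from $(s,i)$ to every block with cap $\tau_i$ whose buyer is compatible with $s$.
4. An arc from each block to its buyer's terminal, with capacity equal to the block size.

There are $O(N^2M)$ arcs. All source arcs can be saturated by sending each seller's supply to its own terminal.

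By path decomposition, the integer bases $z$ in (F1) are exactly the holdings that result from relaxed assignments. Here $z_b$ is the number of units bought by $b$, and $z_s$ is the number kept by $s$.

**The objective.** Up to an additive constant, a compressed assignment with holdings $z$ has welfare
$$\sum_a\sum_{i=1}^{z_a}g_a(i),\qquad\text{where } g_b(i)=f_b(i),\quad g_s(i)=f_s(\gamma_s+1-i).$$
For each buyer $b$ and each $i\le r_b$, add to $g_b(i)$ a common bonus larger than $U$ times the maximum value. Every $g_a$ remains non-increasing, so the objective is separable and concave.

An optimal base first maximizes $\sum_b\min(z_b,r_b)$ and, subject to that, maximizes welfare. It therefore meets all lower bounds if any base does.

A membership test for $z$ is one maximum flow computation, with each terminal $a$ joined to a sink by an arc of capacity $z_a$. By (F2) and (F3), we find an optimal base and a corresponding flow in time $M^{1+o(1)}\mathrm{poly}(|I|)$.

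**Recovering runs.** For each seller $s$, process $i=1,\dots,R$. Give each arc from $(s,i)$ to a block as many of the cheapest unassigned units of $s$ as the arc carries. The flow sent to blocks from $(s,1),\dots,(s,i)$ is at most the number of units of $s$ with value at most $\tau_i$. Hence all caps are respected.

Place these intervals consecutively within their blocks, and compress. This completes Step 1 with $O(N^2M)$ runs.

**Steps 2 and 3.** One binary search per run counts a buyer's received units above a given seller value. Further binary searches then compute any $x_i$ and the number $e_b$.

Seller values are non-decreasing along a run, so the $e$ costliest units can be chosen to form a suffix of each run. Moving the surviving units amounts to matching one list of intervals with another. This increases the number of runs by at most a constant factor. Shifting and compressing require only sorting the runs and updating their endpoints. These steps take time $M\cdot\mathrm{poly}(|I|)$. ∎
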